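# Ordinal Unfolding from $d+1$ Rankings: Identifiability, the Optimal Rate and a Linear Programming Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rankings of common items by several users arise in psychometrics, voting and recommendation. The unfolding model explains them by placing users and items in one Euclidean space, with each user preferring nearer items. Existing recovery guarantees require known item positions, a known link between distances and responses, or users that fill a region. We show that none of these is needed. In dimension $d\ge2$, the rankings of an open connected set of items determine all users and items up to a similarity if and only if the users do not lie in a hyperplane. Thus $d+1$ rankings suffice, the same number that trilateration needs with known anchors and exact distances. With $m$ random items, every configuration that reproduces the rankings has mean error $O_{\mathbb P}(1/m)$ away from the boundary. No estimator has a faster rate for a fixed number of users. Given one more user in generic position, a linear programming algorithm attains this rate.

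## 1 Introduction

### 1.1 Background and motivation

Many datasets record order but not magnitude. Consumers rank products, voters rank candidates, and an uncalibrated sensor ranks sources by proximity. A standard description of such data is the *unfolding*, or *ideal point*, model of Coombs (1950) and Bennett and Hays (1960), which also underlies metric-learning recommenders (Hsieh et al. 2017).

In this model, users $x_0,\dots,x_{n-1}$ and items $y_1,\dots,y_m$ occupy unknown positions in $\mathbb R^d$. User $i$ reports only the order of the distances $|x_i-y_1|,\dots,|x_i-y_m|$. The basic question is when these rankings determine both point sets, and how accurately. It matters in practice because fitting procedures often return nearly collapsed configurations with almost perfect fit (Busing et al. 2005).

Two neighboring problems should be kept apart from ours. In *ordinal embedding*, distances are compared within a single point set. Its uniqueness and convergence have been studied at length (Shepard 1966; Kleindessner and von Luxburg 2014; Arias-Castro 2017; Ellenberg and Jain 2019; Coda and Arias-Castro 2026). In *external unfolding*, the items are known and only a user is located (Jamieson and Nowak 2011; Massimino and Davenport 2021). In our problem no position is known, and no comparison involves a distance between two items or between two users.

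The available theory leaves three gaps. First, the closest work, by Arias-Castro, Berenfeld and Kane (2023), establishes uniqueness in continuum models and large-sample limits where users as well as items fill out regions. To our knowledge, it was not known whether any finite number of users suffices. Second, the existing convergence rates concern responses generated through a prespecified link function (Chen et al. 2021, 2026), which supplies metric information that rankings lack. Finally, deciding whether given rankings have a Euclidean representation is $\exists\mathbb R$-complete for each $d\ge2$ (Peters 2017), so uniqueness does not by itself give an efficient method.

### 1.2 Our algorithm, main results and contributions

We address all three gaps for noiseless rankings in every dimension $d\ge2$. The users need not lie near the items.

- **Identifiability.** The rankings determine the configuration exactly when the users affinely span $\mathbb R^d$ (Theorem 3.3 and Corollary 3.4). Competing configurations are not assumed to be bounded or nondegenerate.
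- **Optimal rate.** Under the same condition, every configuration that reproduces the rankings of $m$ random items has error $O_{\mathbb P}(1/m)$ (Theorem 3.5). Every estimator has error at least of order $1/(nm)$ (Theorem 3.6).
- **Computation.** With $d+2$ generic users, Algorithm 1 attains the rate $1/m$ in time polynomial in $m$ (Theorem 3.8).

The proofs rest on the following observation. A ranking reveals squared distances up to an unknown increasing function, and the squared distances to $d+1$ users lie on a paraboloid. We show that affine maps are the only coordinatewise increasing maps that carry a piece of this paraboloid into a quadric. A compactness argument then excludes collapsing configurations, and a linearized rigidity statement gives the rate.

Section 2 presents the algorithm and Section 3 states the theory. The supplement contains further remarks, attributions and all proofs.

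A *similarity* is a map $y\mapsto\alpha Oy+b$ with $\alpha>0$ and $O$ orthogonal. We write $s_i(y)=|y-x_i|^2$. Constants $c,C>0$ may change between occurrences and never depend on $m$.

## 2 Proposed algorithm

**Algorithm 1 (Ordinal unfolding by linear programming).**

**Input:** rankings of $m$ items, nearest first, by users $0,\dots,d+1$.

1. **Additive calibration.** For each $\sigma\in\{\pm1\}^{d+2}$ with $\sigma_0=1$, look for numbers $u_{ij}$ satisfying the constraints below. Keep any feasible solution.
   - $\sum_i u_{ij}=0$ for every item $j$.
   - $\sigma_i u_{ij}$ is nondecreasing along ranking $i$.
   - $u_{0j^+}-u_{0j^-}=1$, where $j^+$ and $j^-$ have ranks $\lceil2m/3\rceil$ and $\lceil m/3\rceil$ in ranking $0$.
2. **Scale matching.** Set $\omega=1/(4d+8)$. Let $\mathcal C$ contain the items whose ranks all lie in $[\omega m,(1-\omega)m]$.
   - Center each row of $(u_{ij})$ at its mean over $\mathcal C$.
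   - Among polynomials of degree at most two with unit coefficient vector, let $\widehat G$ minimize $\sum_{j\in\mathcal C}G(u_{0j},\dots,u_{dj})^2$.
   - Let $w$ be a unit eigenvector of the Hessian of $\widehat G$ whose eigenvalue has least modulus.
3. **Joint embedding.** Put $z_j=(u_{ij}/w_i-u_{0j}/w_0)_{i=1}^d$. For each user $i$, fit a quadratic polynomial $\widehat f_i(z_j)$ to $u_{ij}$ by least squares over $\mathcal C$. Let $\widehat z_i$ be its stationary point, and let $H$ be the Hessian of $\widehat f_0$.

**Output:** $\widehat x_i=H^{1/2}\widehat z_i$ and $\widehat y_j=H^{1/2}z_j$.

Step 1 uses the fact that any $d+2$ points have an affine dependence
$$\sum_i a_i=0,\qquad \sum_i a_ix_i=0,\qquad a\ne0. \tag{1}$$
Hence $\sum_i a_is_i(y)$ is constant, and one of the $2^{d+1}$ linear programs is feasible. We will show that every feasible solution is nearly affine in the true squared distances. Step 2 reads off the relative slopes from the axis of the paraboloid. Step 3 is then metric unfolding, in the spirit of Schönemann (1970).

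## 3 Theoretical properties and justifications

### 3.1 Unfolding model and identifiability

**Assumption 3.1.** We have $d\ge2$, and the users are fixed distinct points of $\mathbb R^d$. The set $\mathcal Y\subset\mathbb R^d$ is nonempty, open and connected. When the items are random, they are i.i.d. with a bounded density that is positive and continuous on $\mathcal Y$ and zero elsewhere.

**Definition 3.2.** An *exact solution* on $Y\subset\mathcal Y$ consists of points $x_i'\in\mathbb R^d$ and a map $g:Y\to\mathbb R^d$ such that, for all $i$ and all $y,z\in Y$,
$$|x_i-y|<|x_i-z|\iff |x_i'-g(y)|<|x_i'-g(z)|.$$

Finite sets $Y_k$ are *asymptotically dense* in a set if the distance from each point of that set to $Y_k$ tends to zero.

**Theorem 3.3.** *Suppose Assumption 3.1 holds and the users affinely span $\mathbb R^d$. Let $(x^k,g^k)$ be exact solutions on finite sets $Y_k$ that are asymptotically dense in $\mathcal Y$. Then for each compact $K\subset\mathcal Y$ there are similarities $S_k$ such that*
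$$\max_i|S_kx_i^k-x_i|+\max_{y\in Y_k\cap K}|S_kg^k(y)-y|\longrightarrow0 .$$

**Corollary 3.4.** *Under Assumption 3.1, every exact solution on $\mathcal Y$ is the image of the true configuration under a similarity if and only if the users affinely span $\mathbb R^d$.*

Two comments clarify the scope. First, the number of users matters only through their span: $d+1$ can suffice, while any number within a hyperplane fails. Second, the condition $d\ge2$ is necessary. On a line, all users to the left of $\mathcal Y$ report the same ranking.

### 3.2 Convergence analysis

Fix a compact $K\subset\mathcal Y$ with nonempty interior. We measure the error of a configuration $(x',y')$ by
$$\mathcal E_K(x',y')=\inf_{S}\Big\{\max_i|Sx_i'-x_i|+\frac1m\sum_{j:\,y_j\in K}|Sy_j'-y_j|\Big\},$$
where $S$ ranges over similarities. We restrict to $K$ because an item that everyone ranks last can be moved arbitrarily far away.

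**Theorem 3.5.** *Suppose Assumption 3.1 holds and the users affinely span $\mathbb R^d$. For every $\delta>0$ there is a constant $C$ such that, for all large $m$, with probability at least $1-\delta$, every exact solution on $\{y_1,\dots,y_m\}$ satisfies $\mathcal E_K\le C/m$.*

**Theorem 3.6.** *Under Assumption 3.1, there is $c>0$, depending only on $d$, $K$ and the density, such that every estimator based on the rankings satisfies*
$$\mathbb P\big(\mathcal E_K\ge c/(nm)\big)\to1\qquad(m\to\infty).$$
*This holds even if the estimator knows the users and the density.*

Together, the theorems identify the rate for each fixed $n$, with no logarithmic gap. Its exponent does not depend on $d$, and the error is far below the typical spacing $m^{-1/d}$ between items. The required $d+1$ rankings can be collected with $O(m\log m)$ comparisons.

### 3.3 Performance of the proposed algorithm

**Assumption 3.7.** We have $n=d+2$, and every $d+1$ users are affinely independent. For $a$ as in (1), the matrix $\sum_i a_ix_ix_i^\top$ is not a multiple of the identity.

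This assumption excludes only a proper algebraic subset of user configurations. To see that the subset is proper, take the users $0,e_1,\dots,e_d,z$. The matrix is then proportional to $zz^\top-\operatorname{diag}(z)$.

**Theorem 3.8.** *Suppose Assumptions 3.1 and 3.7 hold. For every $\delta>0$ there is a constant $C$ such that, for all large $m$, the output of Algorithm 1 satisfies $\mathcal E_K\le C/m$ with probability at least $1-\delta$.*

# Supplementary materials

Section A discusses limitations and earlier techniques. Section B develops the rigidity and stability results. Section C proves the theorems, and Section D states the standard facts that we use.

## A Some additional remarks

**Remark A.1 (Limitations).** The constants in our upper bounds come from compactness. They depend on the users, the density and $K$, and we do not determine their optimal dependence on $n$. We do not treat noisy rankings, and we give no efficient algorithm for exactly $d+1$ users.

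**Remark A.2 (Related techniques).** The level sets of the $s_i$ form a web, and additive identities among them are abelian relations (Pereira and Pirio 2015). Lemma B.6 adapts the idea, described there, of diagonalizing a symmetry on the space of such relations. Elekes and Szabó (2012) exploited the lack of additive structure in the distances to three non-collinear points.

Lemma B.1 follows the usual regularity bootstrap for functional equations (Járai 2005). The compactness in Lemma B.5 parallels that in Breiman and Friedman (1985). Lemma B.7 uses an offset Rademacher process (Liang et al. 2015). Linear inequalities for additive representations go back to Scott (1964), and sign-pattern counting for ordinal embeddings appears in Bilu and Linial (2005).

## B Technical preparation

### B.1 Preliminary results on trilateration

Let $x_0,\dots,x_d$ be affinely independent, with barycentric coordinates $\lambda_i(y)$. Put $s=(s_0,\dots,s_d)$ and $L_{ik}=\langle\nabla\lambda_i,\nabla\lambda_k\rangle$. The matrix $L$ is positive semidefinite with kernel $\mathbb R\mathbf 1$. Its block $(L_{ik})_{i,k\ge1}$ is the inverse Gram matrix of the edges $x_i-x_0$. So $L$ determines the simplex up to isometry, and does so continuously.

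For $u\in\mathbb R^{d+1}$, let $\xi(u)$ be the unique point at which $|\xi(u)-x_i|^2-u_i$ does not depend on $i$. Call the common value $F(u)$. The map $\xi$ is affine, and differentiating its defining equations gives
$$\partial_i\xi=-\tfrac12\nabla\lambda_i,\qquad \partial_iF=-\lambda_i\circ\xi,\qquad \operatorname{Hess}F=L/2. \tag{2}$$
The map $s$ is a bijection from $\mathbb R^d$ onto the paraboloid $\{F=0\}$, with inverse $\xi$. A polynomial that vanishes on an open piece of the paraboloid is a multiple of $F$. By (2),
$$\sum_i\lambda_i\,ds_i=0,\qquad d\lambda_k=-\tfrac12\sum_iL_{ki}\,ds_i. \tag{3}$$
Call a point *regular* if all $\lambda_i$ are nonzero there, and a ball regular if all its points are. Near a regular point, any $d$ of the $s_i$ are analytic coordinates.

Now apply the same construction within the hyperplane $\{\lambda_0=0\}$, to the simplex $x_1,\dots,x_d$. It shows that the projection of $y$ onto this hyperplane is affine in $(s_1,\dots,s_d)$, and that
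$$\lambda_0^2=\Delta(s_1,\dots,s_d).$$
Here $\Delta$ is a quadratic polynomial whose Hessian has negative diagonal entries and zero row sums.

After relabeling $2,\dots,d$, the coefficient of $s_1s_2$ in $\Delta$ is therefore nonzero. Work in a coordinate box around a regular point, fix $s_3,\dots,s_d$, and put $\Delta_w(v)=\Delta(v,w,s_3,\dots,s_d)$. These polynomials have the following property.

**(P)** Each $\Delta_w$ has two simple roots. A given number is a root for at most two values of $w$. Any three of the $\Delta_w$ span the polynomials of degree at most two.

Indeed, $\Delta_w$ is strictly concave and somewhere positive. Moreover, its coefficients of $1,w,w^2$ have degrees exactly $2,1,0$ in $v$.

### B.2 Algebraic rigidity

Write $h(u)=(h_0(u_0),\dots,h_d(u_d))$.

**Lemma B.1.** *Let $\Phi(y,t)$ be real analytic and let the $h_i$ be Lipschitz. Suppose that on a regular ball $\Phi(y,h(s(y)))=0$ and all $\partial_{t_i}\Phi(y,h(s(y)))\ne0$. Then all $h_i\circ s_i$ are analytic on a smaller ball.*

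*Proof.* Wherever all $h_i$ are differentiable,
$$\nabla_y\Phi+\sum_i\partial_{t_i}\Phi\;h_i'(s_i)\nabla s_i=0.$$
The vectors $\nabla s_1,\dots,\nabla s_d$ form a basis. So $h_1',\dots,h_d'$ are analytic functions of $(y,h(s),h_0'(s_0))$.

Choose a level set of $s_0$ at whose value $h_0$ is differentiable. In it, choose an analytic curve along which every other $s_i$ has nonzero derivative. Along this curve, the Lipschitz functions $h_i\circ s_i$, $i\ge1$, solve an analytic differential equation almost everywhere. Hence $h_1,\dots,h_d$ are analytic on the corresponding intervals. Shrink the ball and repeat with another index in place of $0$. ∎

Fix a box in the coordinates $s_1,\dots,s_d$ around a regular point. Let $\mathbb F$ be the field generated by the complex-valued analytic functions on the box that depend on just one coordinate. It is closed under partial differentiation.

We shall use the following *specialization*. Any $e\in\mathbb F\setminus\{0\}$ is a rational expression in finitely many univariate functions. Fix $s_3,\dots,s_d$ generically and set $s_2=w$. For infinitely many $w$, this gives a nonzero element of one fixed, finitely generated field of functions of $v=s_1$.

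**Lemma B.2.** *We have $\lambda_0\notin\mathbb F$.*

*Proof.* Otherwise, specialization makes infinitely many $\Delta_w$ squares in one finitely generated extension of $\mathbb C(v)$. By Fact D.1, infinitely many of them agree up to squares in $\mathbb C(v)$. These have the same roots, contradicting (P). ∎

**Proposition B.3.** *Let the $h_i$ be strictly increasing and Lipschitz. Let $G\ne0$ be a polynomial of degree at most two with $G(h(s(y)))=0$ on a regular ball. Then, over a smaller ball, each $h_i$ is affine and $G\circ h=cF$ for some $c\ne0$.*

*Proof.* Put $t_i=h_i(s_i)$. Any $d$ of the $t_i$ fill an open set, so every nonzero polynomial relation among them involves all $d+1$ variables. Take a relation of least degree that holds on some smaller ball. None of its partial derivatives vanishes throughout a sub-ball of that ball. By Lemma B.1, we may therefore assume that the $h_i$ are analytic.

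*Step 1: two square roots generate the same field.* Let $\widetilde\Delta(t_1,\dots,t_d)$ be the discriminant of $G$ in $t_0$, a polynomial of degree at most two. The field $\mathbb F'=\mathbb F(\widetilde\Delta^{1/2})$ contains $t_0$ and is closed under differentiation. By (3),
$$\partial t_0/\partial s_i=-h_0'\,\lambda_i/\lambda_0.$$
Hence $\lambda_i/\lambda_k\in\mathbb F'$ for all $i,k\ge1$.

Write $\lambda_i=\pi_i+\gamma_i\lambda_0$ for $i\ge1$. Here $\pi_i\in\mathbb F$ are the barycentric coordinates of the projection onto $\{\lambda_0=0\}$, and the constants $\gamma_i$ sum to $-1$. The $\pi_i$ are linearly independent over $\mathbb C$, so some $\gamma_i\pi_k-\gamma_k\pi_i$ is nonzero. We can thus solve for $\lambda_0$ in terms of $\lambda_i/\lambda_k$, which gives $\lambda_0\in\mathbb F'$.

Write $\lambda_0=a+b\widetilde\Delta^{1/2}$ with $a,b\in\mathbb F$. Since $\lambda_0^2\in\mathbb F$ and $\lambda_0\notin\mathbb F$, we have $a=0$. Therefore $\Delta\widetilde\Delta$ is a nonzero square in $\mathbb F$.

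*Step 2: each $h_i$ is fractional linear.* Specialize, writing $v=s_1$ and $t=h_1(v)$. By Fact D.1, there is $\rho_0\in\mathbb C(v,t)$ such that, for infinitely many $w$,
$$\Delta_w(v)\widetilde\Delta_w(t)=\rho_0\cdot(\text{a nonzero square in }\mathbb C(v,t)). \tag{4}$$
If $v$ and $t$ were algebraically independent, every linear factor of these $\Delta_w$ would occur in $\rho_0$, contradicting (P). So $\mathbb C(v,t)$ is the function field of a smooth projective curve.

Let $\Sigma$ be the finite set of poles and ramification points of $v$ and $t$, together with the zeros and poles of $\rho_0$. By (P), after discarding finitely many $w$, the zeros of $\Delta_w(v)$ are simple and lie outside $\Sigma$. By (4), the orders of $\Delta_w(v)$ and $\widetilde\Delta_w(t)$ have equal parity outside $\Sigma$.

In particular, the polynomial $\widetilde\Delta_w$ has a root of odd multiplicity. Its degree is at most two, so all its roots are simple. Outside $\Sigma$, both orders thus lie in $\{0,1\}$ and are equal.

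The divisor of $\Delta_w(v)/\widetilde\Delta_w(t)$ is therefore supported on $\Sigma$, with bounded coefficients. Infinitely many $w$ give the same divisor. For these, $\Delta_w(v)=c_w\rho\,\widetilde\Delta_w(t)$ with constants $c_w$ and a fixed function $\rho$. By (P) and a dimension count,
$$\operatorname{span}\{1,v,v^2\}=\rho\cdot\operatorname{span}\{1,t,t^2\}.$$
So both $t$ and $t^2$ are ratios of polynomials in $v$ of degree at most two. Hence $h_1$ is fractional linear. By symmetry, every $h_i=A_i/B_i$ with $A_i,B_i$ coprime and of degree at most one.

*Step 3: there are no poles.* The nonzero polynomial $G(h(u))\prod_iB_i(u_i)^2$ is a multiple of $F$, and has degree at most two in each variable. Since $F$ has degree exactly two in each variable, this polynomial equals $cF$.

If $B_0(a)=0$, it follows that $F(a,u_1,\dots,u_d)$ is proportional to $\prod_{i\ge1}B_i(u_i)^2$. This is impossible, because it has total degree two and degree two in each of $u_1,u_2$. The same argument applies to every index, so all $B_i$ are constant. ∎

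**Proposition B.4.** *Suppose the $\eta_i$ are smooth and, on a regular ball,*
$$\sum_{i=0}^d\lambda_i\,\eta_i(s_i)=q:=\sum_{i<l}D_{il}\lambda_i\lambda_l,\qquad D_{01}=0. \tag{5}$$
*Then $D=0$, and all $\eta_i\circ s_i$ vanish on a smaller ball.*

*Proof.* By Lemma B.1 we may assume analyticity. We first show that each $\eta_i$ is rational. This part does not use $D_{01}=0$, so we may relabel freely. It suffices to treat $\eta_1$, and since the rows of $L$ sum to zero, we may assume $L_{01}\ne0$.

In the coordinates $s_1,\dots,s_d$, the vector field $V=\lambda_1^{-1}\partial_1-\lambda_2^{-1}\partial_2$ annihilates $s_0$, by (3). Divide (5) by $\lambda_0$ and apply $V$. This gives
$$\eta_1'-\eta_2'=R+\sum_{i\ge1}R_i\eta_i,\qquad R_i=-V\lambda_i+\frac{\lambda_iV\lambda_0}{\lambda_0},$$
where $R$ and the $R_i$ are rational in $y$.

Every rational function of $y$ has the form $R^++\lambda_0R^-$ with $R^\pm\in\mathbb C(s_1,\dots,s_d)$. Lemma B.2 therefore gives
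$$R^-+\sum_{i\ge1}R_i^-\eta_i=0. \tag{6}$$
By (3), $\lambda_1V\lambda_0=-\frac12(L_{01}-L_{02}\lambda_1/\lambda_2)$, which does not vanish identically on $\{\lambda_0=0\}$. So $R_1$ has a simple pole along this hyperplane, and cannot be invariant under reflection in it. Hence $R_1^-\ne0$. Fixing $s_2,\dots,s_d$ generically in (6) shows that $\eta_1$ is rational.

Now (5) is an identity between rational functions. Restrict it to the line through $x_i$ and $x_l$. Put $\ell=|x_i-x_l|$ and $f_i(u)=\eta_i(u^2)/u$. Then
$$f_i(u)+f_l(\ell-u)=D_{il}/\ell.$$
Both functions are odd, so $f_i(u+2\ell)-f_i(u)=2D_{il}/\ell$. A periodic rational function is constant, and hence $\eta_i(v)=D_{il}v/\ell^2$. All the ratios $D_{il}/|x_i-x_l|^2$ therefore agree. They vanish because $D_{01}=0$. ∎

### B.3 Stability of additive equations

Choose a connected finite union of open balls $\Omega$ with $K\subset\Omega\subset\overline\Omega\subset\mathcal Y$. Take the centers off all lines through two users. Let $I_i$ be the interior of the interval $s_i(\overline\Omega)$, and let $Z_i\subset\overline\Omega$ be the set where $s_i$ attains its maximum or minimum.

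A point of $Z_i$ lies on the line through $x_i$ and the center of each closed ball containing it. It is either $x_i$ or a boundary point of that ball. So the $Z_i$ are finite and pairwise disjoint. With generic radii, we also have $\lambda_i\ne0$ on $Z_i$ for $i\le d$.

Write $Pf=\mathbb E[f(y_1)\mathbf 1_\Omega(y_1)]$ and $P_mf=m^{-1}\sum_{y_j\in\Omega}f(y_j)$. For $\zeta=((\eta_i)_{i\in\mathcal I},q)$, with $q$ in a finite-dimensional normed space $\mathcal Q$, define
$$T\zeta=\sum_{i\in\mathcal I}p_i\cdot(\eta_i\circ s_i)-q,\qquad \|\zeta\|=\sum_{i\in\mathcal I}P|\eta_i\circ s_i|+|q|.$$
Define $\|\zeta\|_m$ in the same way with $P_m$. We use three cases.

- **(a)** $\mathcal I=\{0,\dots,d\}$, $p_i=\lambda_i$, and $\mathcal Q$ consists of the right-hand sides of (5).
- **(b)** $\mathcal I=\{l\}$, $p_l=1$, and $\mathcal Q$ consists of the linear forms.
- **(c)** $\mathcal I=\{0,\dots,d+1\}$, $p_i=1$ and $\mathcal Q=\{0\}$, under Assumption 3.7.

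**Lemma B.5.** *In each case, $\ker T$ is finite-dimensional and $\operatorname{dist}(\zeta,\ker T)\le C\,P|T\zeta|$. For $\zeta\in\ker T$, each $\eta_i\circ s_i$ is smooth on $\Omega$ with bounded derivatives.*

*Proof.* Given $a\in I_i$, choose $z\in\Omega$ with $s_i(z)=a$ and $p_i(z)\ne0$, off all lines through two users. Let $\chi\ge0$ be a smooth bump with small support around $z$. Push $\chi\,T\zeta\,dy$ forward under $s_i$, and call the resulting density $r$. Then
$$r(v)=w(v)\eta_i(v)+\sum_{l\ne i}\int\kappa_l(v,b)\eta_l(b)\,db-w_q(v). \tag{7}$$
Here $w$ and $w_q$ are smooth, $w(a)\ne0$, and $\|r\|_1\le C\,P|T\zeta|$. Each $\kappa_l$ is smooth and compactly supported in $I_i\times I_l$, because $(s_i,s_l)$ is a submersion near $z$.

Suppose $\|\zeta^k\|\le1$ and $P|T\zeta^k|\to0$. By (7) and the Arzelà–Ascoli theorem, there is a subsequence along which $q^k$ converges and each $\eta_i^k$ converges in $L^1_{\rm loc}(I_i)$. So $\eta_i^k\circ s_i$ converges in $L^1$ outside any neighborhood of $Z_i$.

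Near $Z_i$, solve for $\eta_i^k\circ s_i$ in the definition of $T\zeta^k$. The other terms converge there, and $p_i$ is bounded away from zero. Hence $\zeta^k$ converges in norm.

This shows that the unit ball of $\ker T$ is compact. It also rules out unit vectors at distance one from $\ker T$ whose images tend to zero, which proves the inequality. When $T\zeta=0$, the same two steps give smoothness. ∎

**Lemma B.6.** *In cases (a) and (b), $\ker T=\{0\}$. In case (c), every element of $\ker T$ has the form $\eta_i(v)=\kappa a_iv+c_i$, with $a$ as in (1).*

*Proof.* Case (a) follows by applying Proposition B.4 to every regular ball in $\Omega$ and using continuity. In case (b), a nonzero linear form cannot be constant on an open piece of a sphere.

In case (c), put $f_i=\eta_i\circ s_i$. The Laplacian acts componentwise on the complexified kernel, which is finite-dimensional. So each $f_i$ solves a linear radial differential equation and extends analytically to $\mathbb R^d\setminus\{x_i\}$. The identity $\sum_if_i=0$ persists, and it shows that $f_i$ is also analytic at $x_i$.

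Suppose the Laplacian has an eigenvalue $\beta^2\ne0$ on the kernel. The components of an eigenvector are smooth radial eigenfunctions, so
$$f_i(y)=c_i\int_{S^{d-1}}e^{\beta\langle\theta,y-x_i\rangle}\,d\theta.$$
Differentiating $\sum_if_i=0$ at the origin shows that $\sum_ic_ie^{-\beta\langle\theta,x_i\rangle}$ is orthogonal to all polynomials on the sphere. It therefore vanishes there.

Restrict to a great circle in a plane on which the $x_i$ have distinct projections $z_i\in\mathbb C$. By analytic continuation,
$$\sum_ic_i\exp\{-\beta(w\bar z_i+z_i/w)/2\}=0\qquad(w\in\mathbb C\setminus\{0\}).$$
As $w\to\infty$ along a generic ray, one nonzero term dominates, a contradiction.

The Laplacian is thus nilpotent on the kernel. It sends $s_i^k$ to $2k(2k+d-2)s_i^{k-1}$, so each $\eta_i$ is a polynomial. If some degree is at least two, apply the Laplacian until the largest degree is exactly two.

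Let $b\ne0$ collect the coefficients of $s_i^2$. The terms of degrees four, three and two in $y$ give
$$\sum_i b_i=0,\qquad\sum_i b_ix_i=0,\qquad \sum_i b_ix_ix_i^\top\in\mathbb RI,$$
contradicting Assumption 3.7. So the $\eta_i$ are affine. Their slopes satisfy the two equations in (1), and are therefore proportional to $a$. ∎

Call a continuous, piecewise linear function $\eta$ *admissible* if $|\eta|\le1$ and either $\eta'\ge-1$ throughout or $\eta'\le1$ throughout. Call $\zeta$ admissible if all $\eta_i$ are admissible and $|q|\le1$.

**Lemma B.7.** *For $\epsilon,\delta>0$ there is a constant $C$ such that, for large $m$, with probability at least $1-\delta$, all admissible $\zeta$ satisfy*
$$\big|(P_m-P)|T\zeta|\big|+\sum_i\big|(P_m-P)|\eta_i\circ s_i|\big|\le\epsilon\|\zeta\|+C/m.$$
*Here $\Omega$ may be any bounded Borel set.*

*Proof.* Fix $i$ and identify $\eta$ with $\eta\circ s_i$. Let $[b_0,b_1]\supset s_i(\Omega)$, and put $\rho=A/m$ with $A\ge16$. Let $\mathcal F$ contain the admissible $\eta$ with $P|\eta|\le\rho$.

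For independent uniform signs $\sigma_j$, write $R_mf=m^{-1}\sum_{y_j\in\Omega}\sigma_jf(y_j)$. For $0<\gamma\le1/4$, define
$$M(a)=\sup_J\{|R_m\mathbf 1_J|-\gamma P_m\mathbf 1_J\},$$
where $J$ ranges over intervals with endpoint $a$.

Given the items, $mM(a)$ is the largest of the maxima of four random walks with steps $\pm1-\gamma$. Since $\mathbb Ee^{2\gamma(\sigma_1-\gamma)}\le1$, each maximum exceeds $z$ with probability at most $e^{-2\gamma z}$. Thus $\mathbb EM(a)\le2/(\gamma m)$.

Suppose $\eta'\ge-1$, the other case being symmetric. Each component of $\{\eta>v\}$ in $[b_0,b_1]$ ends at $b_1$ or at a downcrossing of $v$. Each component of $\{\eta<-v\}$ begins at $b_0$ or at a downcrossing of $-v$. Integrate over $v\in(0,1)$ and change variables on the decreasing pieces, where $|\eta'|\le1$. We obtain
$$|R_m\eta_+|+|R_m\eta_-|\le\gamma P_m|\eta|+M(b_0)+M(b_1)+\int_{b_0}^{b_1}M(a)\,da.$$

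Let $W=\mathbb E\sup_{\mathcal F}P_m|\eta|$. The Rademacher averages of $\mathcal F$ and $|\mathcal F|$ are therefore at most $\gamma W+C/(\gamma m)$. Symmetrization with $\gamma=1/4$ gives $W\le\rho+W/2+C/m$, so $W\le C\rho$. Taking $\gamma=A^{-1/2}$ now bounds both averages by $C\rho A^{-1/2}$.

The Rademacher average of $\{q:|q|\le\rho\}$ is at most $C\rho m^{-1/2}$. By Fact D.3, the expected supremum of the left-hand side of the lemma over $\|\zeta\|\le\rho$ is at most $C\rho(A^{-1/2}+m^{-1/2})$. For large $A$ and $m$, Markov's inequality bounds this supremum by $\epsilon\rho$ with the required probability.

If $\|\zeta\|>\rho$, apply that bound to $\rho\zeta/\|\zeta\|$, which is admissible, and use homogeneity. ∎

Combine Lemmas B.5 and B.7, taking $\epsilon$ small. For large $m$, with probability at least $1-\delta$, every admissible $\zeta$ with $\|\zeta\|=\operatorname{dist}(\zeta,\ker T)$ satisfies
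$$\|\zeta\|+\|\zeta\|_m\le C\big(P_m|T\zeta|+1/m\big). \tag{8}$$

## C Technical proofs

### C.1 Proof of results in Section 3.1

**Proof of Theorem 3.3.** Relabel so that $x_0,\dots,x_d$ are affinely independent. It suffices to show that every subsequence has a further subsequence along which the conclusion holds. We therefore pass to subsequences freely.

We also use the following *selection principle*. If the items are divided into boundedly many classes, then along a subsequence one class is asymptotically dense in a smaller ball. Indeed, the Hausdorff limits of the classes are finitely many closed sets covering the ball, so one has interior.

Choose increasing, piecewise linear bijections $h_i^k$ of $\mathbb R$ with
$$h_i^k(s_i(y))=|g^k(y)-x_i^k|^2\qquad(y\in Y_k).$$
If $x_0^k,\dots,x_d^k$ are affinely independent, let $G^k$ be their polynomial $F$. Otherwise, let $G^k$ be a nonconstant affine relation among the squared distances to them. In either case, $G^k$ has positive semidefinite Hessian and nowhere vanishing gradient, and
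$$G^k(h^k(s(y)))=0\qquad(y\in Y_k). \tag{9}$$

*Step 1: a semialgebraic description of the surface.* Start in a regular ball, and classify items by the sign vector of $\nabla G^k$ at $h^k(s(y))$. Select a dense class, with sign vector $\sigma\in\{-1,0,1\}^{d+1}$. Put
$$\Gamma_k=\{t:G^k(t)=0,\ \operatorname{sign}\nabla G^k(t)=\sigma\}.$$
Since $G^k$ has degree at most two, all $t,t'\in\Gamma_k$ satisfy
$$\langle\nabla G^k(t)+\nabla G^k(t'),\,t-t'\rangle=0.$$
So we cannot have $\sigma_i(t_i-t_i')>0$ for every $i$ with $\sigma_i\ne0$. By density, no tangent vector of $\{F=0\}$ has this property either. By (3), this forces $\sigma=\pm\operatorname{sign}\lambda$.

In Steps 1–3, reverse the signs of $s_i$ and $t_i$ whenever $\lambda_i<0$. The $h_i^k$ remain increasing, and no point of $\Gamma_k$ exceeds another in all coordinates. Define $U_k=\Gamma_k+(0,\infty)^{d+1}$. For each $\epsilon>0$ and all large $k$, comparison with a nearby item of the selected class gives
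$$h^k(s(y)+\epsilon\mathbf 1)\in U_k,\qquad h^k(s(y)-\epsilon\mathbf 1)\notin U_k, \tag{10}$$
uniformly over $y$ in the selected ball.

*Step 2: a dichotomy for each coordinate.* Let $u$ be the image under $s$ of the center of the ball. Hold the coordinates $t_i=h_i^k(u_i)$, $i\ge3$, fixed, and define
$$f_k(t_0)=\inf\{t_1:(t_0,t_1,h_2^k(u_2),\dots)\in U_k\},$$
$$\Theta_k(t_0)=\inf\{t:(t,f_k(t_0),h_2^k(u_2-\epsilon),\dots)\in U_k\}.$$
By (3), the same construction on the true surface increases $s_0$ by an amount comparable to $\epsilon$. Apply (10) with a margin of order $\epsilon^2$. For $a$ in a fixed interval around $u_0$ and all large $k$, it yields
$$h_0^k(a+c\epsilon)\le\Theta_k(h_0^k(a))\le h_0^k(a+C\epsilon).$$
Let $\epsilon=\epsilon_k\to0$ slowly enough that this remains true.

The functions $\Theta_k(t)-t$ belong to one semialgebraic family, whose parameters are the coefficients of $G^k$ and the fixed coordinates. By Fact D.2, along a subsequence they are monotone on $h_0^k(I)$ for a fixed closed subinterval $I$.

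Suppose they are nondecreasing. The other case is the same with left and right exchanged. For $a\le b$ in $I$,
$$h_0^k(a+c\epsilon)-h_0^k(a)\le h_0^k(b+C\epsilon)-h_0^k(b).$$
Let $\operatorname{sl}_k(A)$ be the average slope of $h_0^k$ on an interval $A$. For fixed intervals $A$ to the left of $B$ in $I$, cover $A$ with steps of length $c\epsilon$ and pack $B$ with steps of length $C\epsilon$. For large $k$, this gives
$$\operatorname{sl}_k(A)\le(2C/c)\operatorname{sl}_k(B). \tag{11}$$

There are now two possibilities.

- *Tame case.* For some separated intervals $A$ to the left of $B$, the ratio $\operatorname{sl}_k(B)/\operatorname{sl}_k(A)$ has a bounded subsequence. By (11) and Helly's theorem, increasing affine normalizations of $h_0^k$ converge along a subsequence, uniformly between $A$ and $B$, to an increasing bi-Lipschitz function.
- *Wild case.* All these ratios tend to infinity. Put $\tau_0^k=h_0^k-h_0^k(\min I)$. On the interior of $I$, the function $|\tau_0^k|$ is positive and monotone. The ratio of its values at any two distinct fixed points tends to $0$ or $\infty$.

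Shrink the ball so that $s_0$ stays in the resulting interval, and repeat for the other coordinates. Each index is then tame or wild on one common ball.

*Step 3: no index is wild.* Suppose the set $\mathcal W$ of wild indices is nonempty, and let $v$ collect the normalized tame variables. Suppressing $k$, write
$$G^k=b(v)+\sum_{i\in\mathcal W}b_i(v)\tau_i+\sum_{i,l\in\mathcal W}Q_{il}\tau_i\tau_l,\qquad Q\succeq0.$$
Along a subsequence, each polynomial $b$ or $b_i$ is either always zero, or converges to a nonzero polynomial after division by its coefficient norm. There are at most $d$ tame variables, so their limits fill an open set on every ball. After shrinking the ball, we therefore have $|b(v)|\asymp\|b\|$ and $|b_i(v)|\asymp\|b_i\|$.

Consider the quantities $\|b\|$, $\|b_i\||\tau_i|$ and $Q_{ii}\tau_i^2$, which are not all zero. Since $Q\succeq0$, each mixed term is bounded by the geometric mean of two of them. So (9) forces the two largest quantities to be within a constant factor at every item.

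By the selection principle, the same pair works on an asymptotically dense set in a smaller ball. On that set,
$$\kappa_k|\tau_i|^{\alpha}|\tau_l|^{-\beta}\asymp1$$
for constants $\kappa_k$, where $\alpha\ge1$, $\beta\ge0$, and $l\ne i$ if $\beta>0$.

However, any two of the coordinates $s_i$ fill an open set, since $d\ge2$. We can thus choose two items in the selected set between which $|\tau_i|$ grows by an unbounded factor while, if $\beta>0$, $|\tau_l|$ decreases. This is a contradiction.

*Step 4: local convergence.* All indices are tame. Express $G^k$ in the normalized variables, scale its coefficient vector to unit length, and pass to the limit in (9). Proposition B.3 applies to the limit.

Over a smaller ball, we obtain increasing affine maps $\alpha_i^k$ and scalars $c_k$ such that
$$(\alpha_i^k)^{-1}\circ h_i^k\to\mathrm{id}\ \text{ uniformly},\qquad c_k\,G^k\circ\alpha^k\to F\ \text{ coefficientwise}. \tag{12}$$
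In particular, $G^k$ is eventually quadratic, so $x_0^k,\dots,x_d^k$ are affinely independent.

Let $a_i^k$ be the slope of $\alpha_i^k$. The Hessian of $G^k\circ\alpha^k$ annihilates $(1/a_i^k)_i$, so $a_i^k/a_0^k\to1$. Rescale the competing configuration to make $a_0^k=1$.

By (2), the derivative of $G^k\circ\alpha^k$ in the direction $(1/a_i^k)_i$ is $-1$. So is the derivative of $F$ in the direction $\mathbf 1$. Hence $c_k\to1$.

Comparing Hessians in (12) now shows that, after isometries, $x_i^k\to x_i$ for $i\le d$. Comparing gradients shows that the barycentric coordinates of $g^k(y)$ in the competing simplex approach $\lambda(y)$. Thus $g^k(y)-y\to0$ uniformly over the items in the ball.

*Step 5: propagation.* Let $J_i$ be the open set of positive numbers near which $h_i^k\to\mathrm{id}$ pointwise. By monotonicity, the convergence there is locally uniform. Put $\mathcal Y^\circ=\mathcal Y\setminus\{x_0,\dots,x_d\}$, which is connected. The set
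$$\mathcal V=\{y\in\mathcal Y^\circ:s_i(y)\in J_i\text{ for all }i\le d\}$$
is open, and nonempty by Step 4.

Suppose $\mathcal V\ne\mathcal Y^\circ$. Choose a regular point $o\in\mathcal V$ close to a relative boundary point. The largest open ball around $o$ in $\mathcal V$ has its closure in $\mathcal Y^\circ$, and has a boundary point $z\notin\mathcal V$.

If $s_i(z)\notin J_i$, then $z$ is an extremum of $s_i$ on the closed ball, so $z,o,x_i$ are collinear. As $o$ is regular, this happens for exactly one index, say $0$.

For items $y$ near $z$, the other $d$ distances converge. So $g^k(y)$ is within $o(1)$ of $y$ or of its reflection $y^*$ in $\{\lambda_0=0\}$. Let $\bar h$ be any subsequential pointwise limit of $h_0^k$ near $s_0(z)$. At each continuity point $a$ of $\bar h$,
$$\bar h(a)\in\{a,\ s_0(y^*)\}\quad\text{for all $y$ near $z$ with }s_0(y)=a.$$
The function $s_0(y^*)$ is not constant on this piece of sphere. Hence $\bar h(a)=a$. This gives $s_0(z)\in J_0$, a contradiction.

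Thus $\mathcal V=\mathcal Y^\circ$. Items near $x_i$ are also controlled, since $0\le h_i^k(s_i(y))\le h_i^k(a)$ when $s_i(y)\le a$. All $d+1$ squared distances therefore converge uniformly on $Y_k\cap K$. By trilateration, so do the items.

*Step 6: the remaining users.* For $l>d$, pass to a limit $(\alpha,b)\ne0$ of $(1,x_l^k)/(1+|x_l^k|)$. Put $\phi(y)=\alpha|y|^2-2\langle b,y\rangle$. On a ball, $s_l(y)<s_l(z)$ implies $\phi(y)\le\phi(z)$. So $\alpha y-b$ is parallel to $y-x_l$ throughout the ball. Since $d\ge2$, this forces $b=\alpha x_l$. Hence $\alpha>0$ and $x_l^k\to x_l$. ∎

**Proof of Corollary 3.4.** Suppose the users span, and let $(x',g)$ be an exact solution on $\mathcal Y$. Apply Theorem 3.3 to asymptotically dense finite sets containing a given point $y$. Since $S_kx_i'\to x_i$, the $x_i'$ span, and $S_k$ converges to the unique affine map $S$ with $Sx_i'=x_i$. This map is a similarity, does not depend on $y$, and satisfies $Sg(y)=y$.

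Conversely, suppose the users lie in the hyperplane where the last coordinate vanishes. Keep them fixed, and replace the last coordinate $v$ of every item by $\sqrt{v^2+1}$. Every squared distance from a user increases by one, so the rankings are unchanged. The map is not affine on any ball. ∎

### C.2 Proof of results in Section 3.2

**Proof of Theorem 3.5.** Almost surely, the samples are asymptotically dense in $\mathcal Y$. By Theorem 3.3, there are $\epsilon_m\to0$, almost surely, with the following property. After a similarity, every exact solution $(x',y')$ is within $\epsilon_m$ of the truth at all users and at all items in $\overline\Omega$. Otherwise a sequence of bad solutions would contradict that theorem.

Rescale by a factor $1+O(\epsilon_m)$ so that $|x_0'-x_1'|=|x_0-x_1|$. For $i<l\le d$, put
$$D_{il}=|x_i'-x_l'|^2-|x_i-x_l|^2,\qquad q=\sum_{i<l}D_{il}\lambda_i\lambda_l.$$
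Evaluation at edge midpoints shows that $|q|\asymp|D|$.

For $i\le d$, let $\eta_i$ linearly interpolate the values $|y_j'-x_i'|^2-s_i(y_j)$ at the nodes $s_i(y_j)$, $y_j\in\Omega$. Extend it by constants. Because the rankings agree, $\eta_i'\ge-1$. So $\zeta=(\eta,q)$ is admissible in case (a) for large $m$.

Let $Ay=\sum_i\lambda_i(y)x_i'$. For any point $z$,
$$\sum_i\lambda_i(y)|z-x_i'|^2=|z-Ay|^2+\sum_{i<l}\lambda_i(y)\lambda_l(y)|x_i'-x_l'|^2.$$
Take $y=y_j$ and $z=y_j'$, and subtract the corresponding identity for the true configuration. This gives
$$T\zeta(y_j)=|y_j'-Ay_j|^2. \tag{13}$$

By polar decomposition, $A$ is within $C|D|$ of an isometry $O$ on bounded sets. Hence $|Ay_j-x_i'|^2=s_i(y_j)+O(|D|)$. Trilateration from the $x_i'$ then gives
$$|y_j'-Ay_j|\le C\Big(\sum_{i\le d}|\eta_i(s_i(y_j))|+|D|\Big). \tag{14}$$
By (13) and (14), $P_m|T\zeta|\le C\epsilon_m\|\zeta\|_m$.

The kernel is trivial by Lemma B.6, so (8) applies. Once $\epsilon_m$ is small, it yields $\|\zeta\|_m\le C/m$. Apply $O^{-1}$ to the competing configuration. By (14), the first $d+1$ users have error at most $C/m$, and the items in $\Omega$ have mean error at most $C/m$.

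For a user $l>d$, let $\eta_l$ interpolate
$$|y_j'-x_l'|^2-s_l(y_j)-|x_l'|^2+|x_l|^2,$$
and put $q(y)=2\langle x_l-x_l',y\rangle$. This pair is admissible in case (b), and
$$T\zeta(y_j)=|y_j'-x_l'|^2-|y_j-x_l'|^2=O(|y_j'-y_j|).$$
So $P_m|T\zeta|\le C/m$, and (8) gives $|x_l'-x_l|\le C/m$. A union bound over the finitely many uses of (8) completes the proof. ∎

**Proof of Theorem 3.6.** Condition on the estimator's randomness, on which items lie in $K$, and on the positions of all other items. With probability tending to one, $K$ contains $m'\ge cm$ items. They are conditionally independent with bounded density.

The rankings are determined by the signs of at most $nm^2$ quadratic polynomials in these $dm'$ coordinates. By Fact D.4, the estimator has at most $(Cnm)^{dm'}$ possible outputs, apart from a null event.

Give $(\mathbb R^d)^{m'}$ the norm $\frac1{m'}\sum_j|z_j|$. The affine images of one output form a linear space of dimension at most $d^2+d$. For $r<1$, the points of $K^{m'}$ within distance $r$ of this space can be covered by $(C/r)^{d^2+d}$ balls of radius $2r$. By Markov's inequality, such a ball with center $z$ has probability at most
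$$e^{2m'}\prod_j\mathbb Ee^{-|y_j-z_j|/r}\le(Cr)^{dm'}.$$
The probability that some affine image of the output lies within $r$ of the truth is therefore at most
$$(Cnmr)^{dm'}(C/r)^{d^2+d}.$$
This tends to zero for $r=c'/(nm)$ with $c'$ small. Since $m'\ge cm$, the theorem follows. ∎

### C.3 Proof of results in Section 3.3

**Proof of Theorem 3.8.** Let $J_i$ be the compact interval between the $\omega/2$ and $1-\omega/2$ quantiles of $s_i(y_1)$. Choose $\Omega$ large enough that $J_i\subset I_i$ for all $i$. With probability tending to one, $s_i(y_j)\in J_i$ for all $i$ and all $j\in\mathcal C$.

*Calibration.* Take any feasible $(u_{ij})$. Let $\varphi_i$ linearly interpolate $u_{ij}$ at all nodes $s_i(y_j)$ between the smallest and largest such nodes coming from $\Omega$. Extend it by constants. Each $\varphi_i$ is monotone, and in case (c), $T\varphi$ vanishes at the items in $\Omega$.

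Let $(\kappa a_iv+c_i)_i$ be a nearest element of $\ker T$. Put
$$\eta_i(v)=\varphi_i(v)-\kappa a_iv-c_i\quad(v\in\overline{I_i}),\qquad N=|\kappa|+\|\eta\|.$$
The monotone function $\varphi_i-c_i$ has norm at most $CN$. Hence $|\eta_i|\le CN$ on any fixed compact subset of $I_i$.

For large $m$, an item of $\Omega$ that is extreme for $s_i$ lies near $Z_i$. There the other $s_l$ lie in fixed compact subsets of $I_l$, so the equation $T\eta=0$ bounds $\eta_i$ at that item. By monotonicity of $\varphi_i$, we get $|\eta_i|\le CN$ throughout $\overline{I_i}$.

Thus $\eta/(CN)$, extended by constants, is admissible. By (8), $\|\eta\|+\|\eta\|_m\le CN/m$, and so $N\le2|\kappa|$ for large $m$. The one-sided slope bound converts this integral estimate into $\sup_{J_0}|\eta_0|\le C|\kappa|m^{-1/2}$. The normalization in Step 1 of the algorithm therefore forces $\kappa a_0$ to converge to a positive constant.

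Now apply Lemma B.7 on the sets $\{s_i\in J_i\}$, using that the density is bounded. After centering, we obtain
$$u_{ij}=u_{ij}^*+e_{ij},\qquad u_{ij}^*=\kappa a_is_i(y_j)+c_i', \tag{15}$$
with bounded $c_i'$. Over the items in $\mathcal C$ or $\Omega$, the $e_{ij}$ are bounded and satisfy $m^{-1}\sum_j|e_{ij}|\le C/m$.

*Exact decoding.* Suppose Steps 2 and 3 of the algorithm are run on $u^*$. Then $\widehat G$ is proportional to $F\big(((u_i-c_i')/(\kappa a_i))_{i\le d}\big)$, so $w$ is proportional to $(a_0,\dots,a_d)$. It follows that $z_j=By_j+b$ with $B$ invertible.

The regressions are exact, with $\widehat z_i=Bx_i+b$ and $H=2\kappa a_0B^{-\top}B^{-1}$. Since $H^{1/2}B$ is a positive multiple of an orthogonal matrix, the output is similar to the truth. The scale is bounded above and below.

*Perturbation.* By a union bound, the open set on which every $s_i$ lies strictly between its $3\omega/2$ and $1-3\omega/2$ quantiles has probability at least $1/4$. So it contains a ball in $\mathcal Y$, all of whose items eventually belong to $\mathcal C$.

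Only multiples of $F$ vanish on the image of this ball under $s$. Hence the normalized moment matrix that defines $\widehat G$ from $u^*$ has a simple zero eigenvalue, with its other eigenvalues bounded away from zero. The same is true of the Hessian that defines $w$. The regression designs are uniformly nonsingular, and all $a_i$ are nonzero.

Up to irrelevant signs, $w$, $H$ and the $\widehat z_i$ are therefore Lipschitz functions of the moments of degree at most four over $\mathcal C$, in a fixed neighborhood of the moments of $u^*$. By (15), these moments change by $O(1/m)$ when $u^*$ is replaced by $u$. Each $\widehat x_i$ thus changes by $O(1/m)$. For $y_j\in K$, the point $\widehat y_j$ changes by $O(1/m+\sum_i|e_{ij}|)$. Averaging proves the theorem. ∎

## D Some auxiliary results

**Fact D.1.** Let $M/M_0$ be a finitely generated field extension in characteristic zero. The nonzero elements of $M_0$ that are squares in $M$ form finitely many classes modulo squares in $M_0$. Indeed, the algebraic closure of $M_0$ in $M$ is a finite extension, and so has finitely many quadratic subextensions.

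**Fact D.2 (van den Dries 1998, Chapter 3).** For a semialgebraic family of real functions of one variable, there is an integer $N$ such that the domain of every member splits into at most $N$ points and intervals, on each of which the function is monotone.

**Fact D.3 (Ledoux and Talagrand 1991).** For a bounded function class, $\mathbb E\sup_f|(P_m-P)f|\le2\,\mathbb E\sup_f|R_mf|$. Applying an $\ell$-Lipschitz map that fixes zero to each value $f(y_j)$ multiplies $\mathbb E\sup_f|R_mf|$ by at most $2\ell$. The map may depend on $y_j$.

**Fact D.4 (Warren 1968).** If $N\ge k$, then $N$ real polynomials of degree at most $D$ in $k$ variables realize at most $(4eDN/k)^k$ sign vectors in $\{\pm1\}^N$.

## References

- Arias-Castro, E. (2017). Some theory for ordinal embedding. *Bernoulli*.
- Arias-Castro, E., C. Berenfeld and D. Kane (2023). Theoretical foundations of ordinal multidimensional scaling, including internal and external unfolding. arXiv preprint.
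- Bennett, J. F. and W. L. Hays (1960). Multidimensional unfolding: Determining the dimensionality of ranked preference data. *Psychometrika*.
- Bilu, Y. and N. Linial (2005). Monotone maps, sphericity and bounded second eigenvalue. *J. Combin. Theory Ser. B*.
- Breiman, L. and J. H. Friedman (1985). Estimating optimal transformations for multiple regression and correlation. *JASA*.
- Busing, F., P. Groenen and W. Heiser (2005). Avoiding degeneracy in multidimensional unfolding by penalizing on the coefficient of variation. *Psychometrika*.
- Chen, Y., Y. Chen and H. Zhang (2026). Model-based learning of latent Euclidean embedding from relational data. arXiv:2611.00765.
- Chen, Y., Z. Ying and H. Zhang (2021). Unfolding-model-based visualization: Theory, method and applications. *JMLR*.
- Coda, E. and E. Arias-Castro (2026). Theoretical foundations of ordinal spherical multidimensional scaling. arXiv:2609.07852.
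- Coombs, C. H. (1950). Psychological scaling without a unit of measurement. *Psychological Review*.
- Elekes, G. and E. Szabó (2012). How to find groups? (And how to use them in Erdős geometry?) *Combinatorica*.
- Ellenberg, J. S. and L. Jain (2019). Convergence rates for ordinal embedding. arXiv preprint.
- Hsieh, C.-K., L. Yang, Y. Cui, T.-Y. Lin, S. Belongie and D. Estrin (2017). Collaborative metric learning. *WWW*.
- Jamieson, K. and R. Nowak (2011). Active ranking using pairwise comparisons. *NeurIPS*.
- Járai, A. (2005). *Regularity Properties of Functional Equations in Several Variables*. Springer.
- Kleindessner, M. and U. von Luxburg (2014). Uniqueness of ordinal embedding. *COLT*.
- Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.
- Liang, T., A. Rakhlin and K. Sridharan (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.
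- Massimino, A. and M. Davenport (2021). As you like it: Localization via paired comparisons. *JMLR*.
- Pereira, J. V. and L. Pirio (2015). *An Invitation to Web Geometry*. Springer.
- Peters, D. (2017). Recognising multidimensional Euclidean preferences. *AAAI*.
- Schönemann, P. H. (1970). On metric multidimensional unfolding. *Psychometrika*.
- Scott, D. (1964). Measurement structures and linear inequalities. *J. Math. Psychology*.
- Shepard, R. N. (1966). Metric structures in ordinal data. *J. Math. Psychology*.
- van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*.
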